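# Telling Proofs from Tells in Prover-Verifier Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier trained in a Prover-Verifier Game can score well without checking anything, by reading a *tell*: a feature of the prover's messages that happens to track the label. One expects training to erase tells, since the prover gains by imitating them. We show that this depends on the prover's optimizer. Under gradient descent a tell can last forever. From almost every initialization, the verifier can keep its loss close to zero on a task where no frozen verifier beats a coin flip. Under natural gradient this cannot happen. For every finite decision problem and all learning rates, a tabular verifier converges in the last iterate, the players approach the set of Nash equilibria, and the gap between training loss and frozen loss vanishes. The same holds for regularized linear verifiers when the prover is rewarded with their score. We assume neither a separation of time scales nor the existence of a sound and complete protocol.

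## 1 Introduction

A learned verifier is useful only if it remains reliable after training stops. Anil, Zhang, Wu and Grosse [1] proposed to obtain such verifiers from the Prover-Verifier Game (PVG), in which a verifier learns to classify inputs while a prover learns to make it answer "yes". They warned that good training performance might come from a tell in the prover's messages. They therefore evaluated the verifier by freezing it and optimizing the messages against it.

Can a tell survive training? Equilibrium reasoning suggests that it cannot. If a message earns more credit and is available on no-instances, the prover will learn to send it there. On this view tells are transient, and the frozen test only detects that training was stopped too early.

This reasoning fails for gradient descent, because the tell can move. When the prover adapts faster on yes-instances, the no-instances can spend forever imitating messages that are going out of date. Such a difference in speed arises even with a single learning rate, since frequent inputs receive larger gradients. We exhibit permanent tells for both kinds of message used in [1], discrete tokens and real vectors. One example has a slow verifier and the other an infinitely fast one.

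Our main theorem shows that a natural-gradient prover removes the problem on every finite task, however unequal the speeds. Such a prover nearly best-responds to the *time average* of the verifier. We show that this average descends the objective of the verifier-leading game, although nobody computes a Stackelberg gradient. A second potential function then gives convergence of the verifier itself. The convergence theorem of [1] concerns one channel, which has a perfect protocol, and a much faster verifier. Ours needs none of these restrictions.

## 2 Background

### 2.1 Prover-Verifier Games

Inputs $x$ come from a finite set, with probabilities $\mu_x>0$ and labels $f(x)\in\{0,1\}$. As in [1], labels are smoothed to $y_x=\epsilon+(1-2\epsilon)f(x)$, where $0<\epsilon<1/2$. On input $x$ the prover draws a message from a distribution $p_x$ on a finite nonempty set $M_x$. The verifier outputs a probability $q(x,m)$ of "yes". With $\mathrm{CE}(y,q)=-y\log q-(1-y)\log(1-q)$, its *training loss* and *frozen loss* are
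$$L(q,p)=\sum_x\mu_x\sum_m p_x(m)\,\mathrm{CE}(y_x,q(x,m)),\qquad L^{\rm fr}(q)=\sum_x\mu_x\,\mathrm{CE}\Big(y_x,\max_{m\in M_x}q(x,m)\Big).$$
The prover maximizes the expectation of a reward $r(x,m)$. Unless stated otherwise, $r=\log q$, as in [1]. A *Nash equilibrium* is a pair of mutual best responses.

A *tabular* verifier sees only the message and has one parameter $q_m\in[\epsilon,1-\epsilon]$ for each $m\in\bigcup_xM_x$. The erasure channel of [1] is of this form. Any part of the input that the verifier may see can be included in the message.

### 2.2 Optimizers

We work in continuous time with exact gradients. A *gradient* player follows the Euclidean gradient flow of its objective, projected onto its strategy set. For a tabular verifier with learning rate $\nu$, this is
$$\dot q_m=\frac{\nu R_m}{q_m(1-q_m)},\qquad R_m=\sum_x\mu_xp_x(m)(y_x-q_m).\tag{1}$$
The interval $[\epsilon,1-\epsilon]$ is invariant under (1).

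A *natural-gradient* prover starts with full support and follows
$$\dot p_x(m)=\eta_x\,p_x(m)\Big(r(x,m)-\sum_{m'}p_x(m')r(x,m')\Big).\tag{2}$$
This is also known as exponential weights or the replicator dynamic. The rates $\eta_x>0$ are arbitrary and absorb the factors $\mu_x$.

## 3 Tells in Prover-Verifier Training

### 3.1 Permanent Tells

Let $L^*$ be the infimum of $L^{\rm fr}$ over all verifiers that see only the message.

**Definition 1 (Permanent Tell).** A training run of a message-only verifier has a *permanent tell* if
$$\limsup_{T\to\infty}\frac1T\int_0^TL(q_t,p_t)\,dt<L^*.$$

Such a run reports a performance that no fixed verifier could deliver against a best-responding prover. Table 1 summarizes our results. The proofs are in the appendices.

| Prover | Messages | Verifier | Outcome | Result |
|---|---|---|---|---|
| Gradient | two tokens | tabular, slow | permanent tell | Theorem 1 |
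| Gradient | vectors | logistic, best-responding | permanent tell, loss near 0 | Theorem 2 |
| Natural gradient | any finite sets | arbitrary | averaged verifier retains its training performance | Proposition 1 |
| Natural gradient | any finite sets | tabular or linear, any rate | last-iterate convergence, no tell | Theorem 3 |

*Table 1: The fate of a tell under different optimizers.*

### 3.2 Gradient Descent Can Sustain a Tell

**Discrete Messages:** Consider two tokens and six inputs with balanced labels.

- Two yes-inputs have probability $1/8$ each. One can send only token 1, and the other only token 2.
- One yes-input has probability $1/4$ and is free to send either token.
- Three no-inputs have probability $1/6$ each and are also free.

We use the losses, parametrization and optimizer of the erasure channel analysis in [1], with a single prover learning rate $\eta$.

**Theorem 1.** *This problem has $L^*=\log2$. For every $\epsilon$ there is $c>0$ such that, whenever $\nu/\eta$ is sufficiently small, a nonempty open set of initializations has the following properties. Every free input switches completely between the two tokens infinitely often, and*
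$$\limsup_{T\to\infty}\frac1T\int_0^TL(q_t,p_t)\,dt\le\log2-c\,\nu/\eta .$$

The free yes-input reaches the favoured token first and improves its reputation. The no-inputs follow and spoil it, and the other token becomes favoured. This tell is weak. With vector messages it can be nearly perfect.

**Real-Valued Messages:** Take two equally likely inputs $x\in\{0,1\}$ with unsmoothed labels $y_x=x$. Each sends a deterministic message $z_x$ in the closed unit ball of $\mathbb R^d$, where $d\ge2$. Both inputs can send the same messages, so $L^*=\log2$.

The verifier is $q(z)=\sigma(w\cdot z+w_0)$, with $\sigma$ the logistic function. At every instant it minimizes $L+\frac\lambda2|w|^2$, where $\lambda>0$. The message $z_x$ follows the projected gradient flow of $-\log q(z_x)$ at rate $\eta_x$. Put $\kappa=\eta_1/\eta_0$. For integer $\kappa$, the same dynamics arises from a single learning rate if the no-input is split into $\kappa$ identically initialized copies.

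**Theorem 2.** *If $\kappa\le1$, the training loss tends to $\log2$. If $\kappa>1$, there is $r_*=r_*(\kappa,\lambda)>0$ such that, from any linearly independent initial messages in the open ball, the messages rotate forever and the training loss tends to $\log(1+e^{-r_*})$. As $\lambda\to0$, this limit tends to $\log(1+1/\kappa)$.*

The verifier pushes both messages in the direction $z_1-z_0$. Thus $z_0$ chases $z_1$, which escapes along the boundary of the ball. For large $\kappa$ and small $\lambda$, the training curve settles near zero and gives no sign of trouble. Yet the frozen verifier is defeated by copying $z_1$.

### 3.3 Natural Gradient Eliminates Tells

We start with an observation that holds however the verifier is built and trained.

**Proposition 1.** *Let $q_t(x,m)\in(0,1-\epsilon]$ be continuous in $t$, and let the prover follow (2). The averaged verifier $\bar q_T=\exp\big(\frac1T\int_0^T\log q_t\,dt\big)$ satisfies*
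$$L^{\rm fr}(\bar q_T)\le\frac1T\int_0^TL(q_t,p_t)\,dt+\frac1{\epsilon T}\sum_x\frac{\mu_x}{\eta_x}\log\frac1{\min_mp^0_x(m)},$$
*where $p^0$ is the initial prover. In particular, there are no permanent tells.*

This still allows training to cycle, with every individual verifier failing the frozen test. Our main result excludes that behaviour for two families.

**(A) Tabular Verifiers:** The verifier follows (1), and the reward is $\log q_m$.

**(B) Linear Verifiers:** The score is $r=\theta\cdot\phi(x,m)$, where the features $\phi$ are arbitrary and $\theta$ ranges over a compact convex polytope $K$. The output is either $q=\sigma(r)$, or $q=r$ if all scores lie in $[\epsilon,1-\epsilon]$. The verifier's objective is $L+\frac\lambda2|\theta|^2$ with $\lambda>0$, and it follows the projected gradient flow at rate $\nu$. The prover's reward is the score $r$.

Family (B) includes the convex combinations of base verifiers from [1]: take $K$ to be a simplex and let $\phi$ list their smoothed outputs.

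**Theorem 3.** *Consider any finite decision problem, a verifier of type (A) or (B) with any initialization, and a natural-gradient prover. For all learning rates $\nu,\eta_x>0$:*

1. *The verifier converges to a limit $q_\infty$.*
2. *For every limit point $p_\infty$ of the prover, $(q_\infty,p_\infty)$ is a Nash equilibrium.*
3. *Both $L(q_t,p_t)$ and $L^{\rm fr}(q_t)$ converge to $L^{\rm fr}(q_\infty)$.*

The theorem applies to the problem in Theorem 1 with the same verifier, so the oscillation there is caused by the prover's optimizer.

The proof uses a special feature of the PVG: on a given input, messages that tie for the prover also tie for the verifier. As a result, the regularized frozen loss of the averaged verifier decreases, up to an integrable error. This pins down each input's long-run reward. A second potential controls the remaining oscillation. That potential has no evident lower bound, and the main step is to obtain one along a sequence of times.

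The limit need not be informative, since the coordination problem of [1] remains. For tabular verifiers, starting credulous avoids it whenever a perfect protocol exists.

**Corollary 1.** *In case (A), suppose that every yes-input has a message that no no-input can send, and initialize $q_m=1-\epsilon$ for all $m$. Then for all learning rates, $\max_{m\in M_x}q_\infty(m)=y_x$ for every $x$. Thresholding $q_\infty$ at $1/2$ therefore gives a sound and complete verifier.*

## 4 Related Work

**Prover-Verifier Games:** The game, the notion of a tell and the frozen test are from [1]. Later work relates verifier-leading equilibria to valid protocols in richer games [2, 3, 4]. For training, Hammond and Adam-Day [2] appeal to local convergence with a fast prover. We know of no earlier analysis of whether tells persist, and no earlier global convergence theorem for PVGs that lack a perfect protocol.

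**Signaling Games:** The tabular PVG is a disclosure game, close to the evidence games of Hart, Kremer and Perry [5]. The closest precedent for Theorems 1 and 2 is Wagner's finding that chaotic replicator dynamics can sustain communication in a zero-sum signaling game [6]; see also [7]. In our game the sender wants the same response on every input, and the replicator is the optimizer that removes the effect. Sahitaj, Tsikiridis and Bichler [8] study signaling games with finitely many receiver actions. They prove local last-iterate convergence near strict separating equilibria, and global convergence of averages in a class with a unique equilibrium. For our class of games, Theorem 3 is both global and last-iterate. It allows multiple, pooling and non-strict equilibria.

**Strategic Classification:** Zrnic et al. [9] show that relative update speeds determine which player leads. Conger et al. [10] prove convergence of competing gradient flows under convexity assumptions and separated time scales. Theorem 3 holds at all speeds, although the frozen loss is generally nonconvex.

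**Techniques:** Proposition 1 follows from the known fact that exponential weights has regret bounded both above and below [11, 12]. Our two potentials draw on those used for best-response dynamics [13] and regularized learning [14] in zero-sum games. The example in Theorem 2 is in the spirit of the Dirac-GAN [15], and its limiting orbit is that of classical circular pursuit [16].

## 5 Discussion

With a gradient prover, neither long training nor a flat loss curve can replace the frozen test. With a natural-gradient prover, the training loss is itself a certificate. It certifies the averaged verifier in general, and asymptotically the final verifier in families (A) and (B).

Our results concern continuous time, exact gradients and provers with separate parameters for each input. Theorem 3 gives no rate, and in case (B) it uses the score as the reward. Last-iterate convergence for linear verifiers under the reward $\log q$ remains open. So does the behaviour of provers that share parameters across inputs, where the network determines which inputs adapt fastest.

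## Appendix A: Proofs for Gradient Provers

### Proof of Theorem 1

*The value of $L^*$:* Clipping outputs to $[\epsilon,1-\epsilon]$ cannot increase $L^{\rm fr}$. On that interval $\mathrm{CE}(1-\epsilon,\cdot)$ is decreasing. All no-inputs receive $Q=\max(q_1,q_2)$, and yes-inputs receive at most $Q$. Hence $L^{\rm fr}\ge\mathrm{CE}(1/2,Q)\ge\log2$, with equality at $q\equiv1/2$.

*Equations of motion:* Rescale time so that $\eta=24$. Let $a$ and $b_1,b_2,b_3$ be the probabilities that the free yes-input and the no-inputs send token 1, and let $b$ be the mean of the $b_i$. Put $\gamma=\frac12-\epsilon$, $\delta_m=q_m-\frac12$ and $w_m=\sum_x\mu_xp_x(m)\ge\frac18$. Then
$$R_1=\tfrac\gamma8(1+2a-4b)-w_1\delta_1,\qquad R_2=-\tfrac\gamma8(1+2a-4b)-w_2\delta_2 .$$
Let $Z=\nu^{-1/2}\log(q_1/q_2)$, and let primes denote derivatives in $\tau=\sqrt\nu\,t$. The dynamics becomes
$$a'=3Z,\qquad b_i'=2Z,\qquad Z'=2\gamma(1+2a-4b)+E,$$
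where $a$ and $b_i$ are stopped at $0$ and $1$, and $|E|\le C\max_m|\delta_m|$ with $C=C(\epsilon)$. Initialize in the set
$$-1<Z<-\tfrac12,\qquad 0<a,b_i<\tfrac1{20},\qquad|\delta_m|<\sqrt\nu,$$
which is open, and nonempty for small $\nu$.

*The error is small while $|Z|\le2$:* During this time $|\delta_1-\delta_2|\le2\sqrt\nu$. The odd function $G(\delta)=\delta/4-\delta^3/3$ satisfies $\delta/6\le G(\delta)\le\delta/4$ on $[0,\frac12]$. By (1), the sum $N=G(\delta_1)+G(\delta_2)$ obeys
$$\dot N=-\nu(w_1\delta_1+w_2\delta_2).$$
If $\delta_1\delta_2\le0$, then $|\delta_1|+|\delta_2|\le2\sqrt\nu$ and so $|N|\le\sqrt\nu/2$. Otherwise $|N|$ is decreasing. The initial bound $|N|\le\sqrt\nu/2$ therefore persists, and in either case $|\delta_m|\le3\sqrt\nu$. For small $\nu$ this gives $|E|\le\gamma/3$. We show next that this bound on $E$ keeps $Z^2\le7/6$, so both bounds hold for all time.

*The oscillation:* Initially $a$ and $b_i$ decrease, and $\gamma\le Z'\le3/2$. So $Z$ reaches $0$, by which time $\int|Z|\,d\tau\ge1/12$. Thus we arrive at a state with $Z=a=b_i=0$.

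From any such state $Z$ becomes positive. Let $Y=\int Z\,d\tau$, measured from that moment. While $Z>0$ and $Y\le\frac12$, we have $a=\min(3Y,1)$ and $b_i=2Y$. Therefore
$$\Big|\tfrac12Z^2-2\gamma P(Y)\Big|\le\tfrac\gamma3Y,\qquad P(Y)=\int_0^Y\big(1+2\min(3v,1)-8v\big)\,dv .$$
The function $P$ is concave, with $P(0)=0$, slope $1$ at $0$, and $P(\frac12)=\frac16$. Hence $Y/3\le P(Y)\le Y$ on $[0,\frac12]$, and
$$\tfrac23\gamma Y\le Z^2\le\tfrac76 .$$
So $Z$ stays positive, and $Y$ reaches $\frac12$ within $\tau$-time $\sqrt{3/\gamma}$. At that point $a=b_i=1$. Then $Z'\le-\gamma$, and $Z$ returns to $0$ within a further time $2/\gamma$. This is the starting configuration with the tokens exchanged, so the argument repeats forever.

Each repetition has bounded length and contributes at least $\frac12$ to $\int|Z|\,d\tau$. By Cauchy–Schwarz, the long-run average of $Z^2$ is bounded below by a positive constant depending only on $\epsilon$.

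*The loss:* Let $H$ be the binary entropy. We have
$$L=\sum_mw_mH(q_m)-\sum_mR_m\log\frac{q_m}{1-q_m}.$$
By (1), the last sum is the time derivative of a bounded function of $q$, so its long-run average is zero. Finally, $H(q_m)\le\log2-2\delta_m^2$ gives
$$\sum_mw_mH(q_m)\le\log2-\tfrac18(q_1-q_2)^2\le\log2-\tfrac18\epsilon^2\nu Z^2.\qquad\blacksquare$$

### Proof of Theorem 2

*The verifier:* Put $D=|z_1-z_0|$ and $u=(z_1-z_0)/D$. The optimal bias makes the two logits $r$ and $-r$, and the optimal weight is $w=(2r/D)u$. Minimizing $\log(1+e^{-r})+2\lambda r^2/D^2$ gives
$$r(1+e^r)=D^2/(4\lambda).\tag{3}$$
So $r=r(D)$ is strictly increasing with $r(0)=0$, and $L=\log(1+e^{-r})$.

Before projection, the velocities of $z_1$ and $z_0$ are $\eta_1\sigma(-r)w$ and $\eta_0\sigma(r)w$. Change time so that they become $u$ and $\beta(D)u$, where $\beta(D)=e^{r(D)}/\kappa$. This time change is bi-Lipschitz while $D$ is bounded away from $0$. The projection never acts on $z_0$, because it moves toward a point of the ball.

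*The case $\kappa\le1$:* Here $D'\le1-\beta(D)<0$ whenever $D>0$. Hence $D\to0$ and $L\to\log2$.

*The case $\kappa>1$:* Until $z_1$ reaches the sphere, both messages move along a fixed line. During this phase $D$ stays away from $0$, since $D'=1-\beta(D)>0$ for small $D$. The line misses the origin, so on arrival $c=u\cdot z_1$ lies in $(0,1)$. While $c>0$, the point $z_1$ stays on the sphere, with
$$z_1'=u-cz_1,\qquad u'=-c\,(z_1-cu)/D .$$
It follows that
$$D'=1-c^2-\beta(D),\qquad c'=(1-c^2)(1-c/D).$$

The function $g(v)=1-v^2-\beta(v)$ is strictly decreasing, with $g(0)>0>g(1)$. Let $D_*\in(0,1)$ be its zero. Put $\rho=D/c$ and
$$V=\rho-1-\log\rho-\int_{D_*}^{c}\frac{g(v)}{v(1-v^2)}\,dv .$$
The last term, with its sign, is nonnegative and tends to $+\infty$ as $c\to0$ or $c\to1$. So $V$ has compact sublevel sets in $\{D>0,\ 0<c<1\}$. Using $Dc'=c(1-c^2)(\rho-1)$, we obtain
$$D\,V'=-(\rho-1)\big(\beta(D)-\beta(c)\big)-(1-c^2)(\rho-1)^2\le0,$$
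with equality only when $D=c$. On that line $c'=0$ and $D'=g(c)$. By LaSalle's invariance principle, $(D,c)\to(D_*,D_*)$.

The motion stays in the plane of the initial messages, and $|z_1'|\to\sqrt{1-D_*^2}>0$. So the messages rotate forever, and the loss converges as claimed with $r_*=r(D_*)$.

Finally, $e^{r_*}=\kappa(1-D_*^2)\le\kappa$. By (3), $D_*\to0$ as $\lambda\to0$, and therefore $e^{r_*}\to\kappa$. $\blacksquare$

## Appendix B: Proofs for Natural-Gradient Provers

Define the average reward of a message, and the average reward earned on an input, by
$$\bar r_t(x,m)=\frac1t\int_0^tr(x,m),\qquad s_x(t)=\frac1t\int_0^t\sum_mp_x(m)r(x,m).$$
Integrating (2) gives, at time $t$,
$$p_x(m)=p_x^0(m)\exp\big(\eta_xt\,(\bar r_t(x,m)-s_x)\big).\tag{4}$$
Since $p_x$ and $p^0_x$ are probability vectors,
$$0\le\max_m\bar r_t(x,m)-s_x\le\frac1{\eta_xt}\log\frac1{\min_mp_x^0(m)}.\tag{5}$$
The function $|v|e^{\eta_xv}$ is bounded on every half-line $v\le v_0$. So (4) and (5) also give
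$$\sum_mp_x(m)\,|\bar r_t(x,m)-s_x|=O(1/t).\tag{6}$$

### Proof of Proposition 1

For $r\le\log(1-\epsilon)$, the function $\ell_x(r)=\mathrm{CE}(y_x,e^r)$ is convex and has $\ell_x'\le1/\epsilon$. Hence
$$\ell_x\big(\max_m\bar r_T(x,m)\big)\le\ell_x(s_x)+\tfrac1\epsilon\big(\max_m\bar r_T(x,m)-s_x\big).$$
By Jensen's inequality, $\ell_x(s_x)$ is at most the average training loss on input $x$. Apply (5) and sum with weights $\mu_x$. $\blacksquare$

### Proof of Theorem 3

Throughout, $t\ge1$, and $c,C$ denote positive constants independent of time.

*A common form:* In case (A), put $\theta_m=\log q_m$, let $\phi(x,m)$ be the $m$-th unit vector, and set $\lambda=0$. Let $K$ be the box with sides $[\log\epsilon,\log(1-\epsilon)]$. In both cases the reward is now $\theta\cdot\phi$, and the verifier's objective is
$$J(\theta,p)=\sum_x\mu_x\sum_mp_x(m)\,\ell_x(\theta\cdot\phi(x,m))+\tfrac\lambda2|\theta|^2 .$$
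Here $\ell_x$ is the cross-entropy as a function of the reward, and $c\le\ell_x''\le C$ on a compact interval containing all rewards. Gradients of $J$ are taken in $\theta$. For almost every $t$,
$$\frac d{dt}\nabla\Phi(\theta)=-\nabla J(\theta,p)-n.\tag{7}$$
In case (A), $\Phi=\sum_me^{2\theta_m}/(4\nu)$ and $n=0$. In case (B), $\Phi=|\theta|^2/(2\nu)$ and $n$ is a bounded vector in the outward normal cone of $K$ at $\theta$. In both cases $\theta$, $p$ and $\log p$ are Lipschitz in time.

Define the seminorm
$$\|v\|_p^2=\sum_x\mu_x\sum_mp_x(m)(v\cdot\phi(x,m))^2+\lambda|v|^2 .$$
For $\theta,\zeta\in K$, the bounds on $\ell_x''$ give
$$\begin{aligned}(\nabla J(\theta,p)-\nabla J(\zeta,p))\cdot(\theta-\zeta)&\ge c\|\theta-\zeta\|_p^2,\\ |\nabla J(\theta,p)-\nabla J(\zeta,p)|&\le C\|\theta-\zeta\|_p.\end{aligned}\tag{8}$$

*Two estimates for the verifier:* The function $B(\theta,\zeta)=\nabla\Phi(\theta)\cdot(\theta-\zeta)-\Phi(\theta)$ is bounded on $K\times K$. Along a $C^1$ curve $\zeta(t)\in K$, its derivative is $(\frac d{dt}\nabla\Phi(\theta))\cdot(\theta-\zeta)-\nabla\Phi(\theta)\cdot\dot\zeta$. Since $n\cdot(\theta-\zeta)\ge0$, (7) and (8) imply
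$$\nabla J(\zeta,p)\cdot(\theta-\zeta)+\frac d{dt}B(\theta,\zeta)\le-c\|\theta-\zeta\|_p^2+C|\dot\zeta|.\tag{9}$$

Now fix $\zeta\in K$. Let $N_\zeta$ be the normal cone at $\zeta$ in case (B), and $\{0\}$ in case (A). Define
$$\operatorname{res}_\zeta(p)=\operatorname{dist}\big(-\nabla J(\zeta,p),\,N_\zeta\big),$$
which is Lipschitz in $p$. If it vanishes, then $\nabla J(\zeta,p)\cdot(\theta-\zeta)\ge0$ for all $\theta\in K$, so $\zeta$ minimizes $J(\cdot,p)$ on $K$.

If $\bar p$ is the average of $p$ over $[t,t+h]$, then
$$\operatorname{res}_\zeta(\bar p)\le\frac Ch\,|\theta(t+h)-\theta(t)|+\frac Ch\int_t^{t+h}\|\theta-\zeta\|_p,\tag{10}$$
where $C$ may depend on $\zeta$ but not on $h$. To see this, average (7) and use (8), the affinity of $\nabla J(\zeta,\cdot)$ and the convexity of $N_\zeta$. In case (B) we also need $\operatorname{dist}(n,N_\zeta)\le C|\theta-\zeta|\le C'\|\theta-\zeta\|_p$. The first inequality holds because $n$ is bounded and, in a polytope, $N_\theta\subseteq N_\zeta$ for all $\theta$ near $\zeta$. The second uses $\lambda>0$.

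*Step 1: The averaged verifier descends the frozen loss.* Let $\xi(t)=\frac1t\int_0^t\theta$, so that $\bar r_t=\xi\cdot\phi$. Then $t\dot\xi=\theta-\xi$, and by (6),
$$t\dot s_x=\sum_mp_x(m)\,(\theta-\xi)\cdot\phi(x,m)+O(1/t).\tag{11}$$
Set $\Lambda=\sum_x\mu_x\ell_x(s_x)+\frac\lambda2|\xi|^2$. By (5), this is the regularized frozen loss of $\xi$ up to $O(1/t)$. Differentiate using (11), and use (6) to replace $\ell_x'(s_x)$ by $\ell_x'(\xi\cdot\phi(x,m))$. This gives
$$t\dot\Lambda=\nabla J(\xi,p)\cdot(\theta-\xi)+O(1/t).$$
Now (9) with $\zeta=\xi$ yields
$$\frac d{dt}\Big(\Lambda+\frac{B(\theta,\xi)}t\Big)\le-\frac ct\|\theta-\xi\|_p^2+\frac C{t^2}.$$
Since $\Lambda$ and $B$ are bounded, $\int_1^\infty\|\theta-\xi\|_p^2\,dt/t<\infty$. By Cauchy–Schwarz,
$$\frac1T\int_T^{2T}\|\theta-\xi\|_p\,dt\to0.\tag{12}$$
Put $\omega(t)=(s(t),\lambda\xi(t))$. By (11), $t|\dot\omega|\le C\|\theta-\xi\|_p+C/t$. So the variation of $\omega$ on $[T,2T]$ tends to zero.

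*Step 2: $\omega$ converges.* Suppose that $T_k\to\infty$ and $\omega(T_k)\to\omega^*$, with first component $s^*$. Define $\theta^*\in K$ by
$$\theta^*_m=\min\{s_x^*:m\in M_x\}\ \text{ in case (A)},\qquad\theta^*=\lim_k\xi(T_k)\ \text{ in case (B)}.$$
Then $\theta^*\cdot\phi(x,m)\le s_x^*$ whenever $m\in M_x$, by definition in case (A) and by (5) in case (B). Call $(x,m)$ *tight* if equality holds, and *slack* otherwise.

Whenever $\omega(t)$ lies in a sufficiently small fixed neighbourhood of $\omega^*$,
$$p_x(m)\le Ce^{-ct}\quad\text{for every slack pair}.\tag{13}$$
In case (B) this follows directly from (4). In case (A), some $x'$ with $m\in M_{x'}$ has $s^*_{x'}<s_x^*$. By (5), $\xi_m\le s_{x'}+C/t$, and (4) applies again.

We have $\omega\to\omega^*$ uniformly on $[T_k,2T_k]$. By (6) and (13), $\|\xi-\theta^*\|_p\to0$ uniformly there as well. Let $\bar p$ be a limit point of the averages of $p$ over these intervals. By (10) and (12), $\operatorname{res}_{\theta^*}(\bar p)=0$. By (13), the support $S$ of $\bar p$ consists of tight pairs.

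We claim that $S$ determines $\omega^*$. Choose one pair $(x,m_x)\in S$ for each $x$, and consider the convex set
$$K_S=\{\theta\in K:\ \theta\cdot\phi(x,m)=\theta\cdot\phi(x,m_x)\text{ for all }(x,m)\in S\}.$$
It contains $\theta^*$. On this set,
$$J(\theta,\bar p)=\sum_x\mu_x\ell_x(\theta\cdot\phi(x,m_x))+\tfrac\lambda2|\theta|^2,$$
which depends on $\bar p$ only through $S$. By strict convexity, all its minimizers on $K_S$ share the same values $\theta\cdot\phi(x,m_x)$ and $\lambda\theta$. For the minimizer $\theta^*$, these values are the components of $\omega^*$. This proves the claim.

So $\omega$ has finitely many limit points. The limit set of a bounded continuous curve is connected, so $\omega(t)\to\omega^*$. In particular, (13) holds for all large $t$.

*Step 3: The remaining oscillation is square-integrable.* Define
$$F(t)=t\Big[\sum_x\mu_x\ell_x'(s_x^*)(s_x-s_x^*)+\lambda\theta^*\cdot(\xi-\theta^*)\Big].$$
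By Step 2, $F(t)=o(t)$. Differentiating $ts_x$ and $t\xi$, and using (13), we find
$$\dot F=\nabla J(\theta^*,p)\cdot(\theta-\theta^*)+O(e^{-ct}).$$
So (9) with $\zeta=\theta^*$ gives
$$c\int_1^t\|\theta-\theta^*\|_p^2\le C-F(t).\tag{14}$$
It suffices to bound $F$ from below along some sequence of times tending to infinity.

For each possible support $S$, the function $\operatorname{res}_{\theta^*}$ attains a minimum over the provers supported within $S$. There are finitely many supports, so we can choose $\delta>0$ smaller than every nonzero such minimum.

Fix $h\ge2\max_x|M_x|$. The integral in (14) is $o(t)$, so there are times $t_k\to\infty$ with $\int_{t_k}^{t_k+h}\|\theta-\theta^*\|_p^2\to0$. By (10), the average of $p$ over $[t_k,t_k+h]$ has residual at most $C/h$ for large $k$. Delete the entries of this average that are below $1/h$, and renormalize. The resulting prover, whose support we call $S_k$, has residual at most $C'/h$, with $C'$ independent of $h$.

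Choose $h$ so that $C'/h<\delta$. By the choice of $\delta$, some prover $p^k$ supported within $S_k$ has residual exactly zero.

Each pair in $S_k$ has probability at least $1/h$ at some time in $[t_k,t_k+h]$. Since $\log p$ is Lipschitz, its probability at time $t_k$ is at least $e^{-Ch}/h$. By (13), the pair is therefore tight for large $k$. By (4), it satisfies
$$t_k\,\big|\xi(t_k)\cdot\phi(x,m)-s_x(t_k)\big|=O(1),$$
with a bound that depends on $h$ but not on $k$. Consequently,
$$F(t_k)=t_k\,\nabla J(\theta^*,p^k)\cdot\big(\xi(t_k)-\theta^*\big)+O(1).$$
The first term is nonnegative, because $\operatorname{res}_{\theta^*}(p^k)=0$ and $\xi(t_k)\in K$. So $F(t_k)$ is bounded below, and (14) gives
$$\int_1^\infty\|\theta-\theta^*\|_p^2\,dt<\infty.\tag{15}$$

*Step 4: The last iterate.* In case (B), $|\theta-\theta^*|^2$ is Lipschitz and integrable, so $\theta\to\theta^*$. In case (A), put $w_m=\sum_x\mu_xp_x(m)$. Then $|\dot\theta_m|\le Cw_m$ by (1), so
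$$\Big|\frac d{dt}(\theta_m-\theta_m^*)^3\Big|\le Cw_m(\theta_m-\theta_m^*)^2 .$$
The right side is integrable by (15), so $\theta_m$ converges. In both cases $\theta$ has a limit $\theta_\infty$, which proves claim 1.

It follows that $\xi\to\theta_\infty$. By (5), $s_x^*=\max_m\theta_\infty\cdot\phi(x,m)$. By (6), the probability of the messages that do not attain this maximum tends to zero. So every limit point of $p$ is a best response to $\theta_\infty$. Moreover, $L$ and $L^{\rm fr}$ both tend to $\sum_x\mu_x\ell_x(s_x^*)=L^{\rm fr}(q_\infty)$, which proves claim 3.

Finally, suppose that $p(t_k)\to p_\infty$ with $t_k\to\infty$, and fix $h>0$. By (10) with $\zeta=\theta_\infty$, the averages of $p$ over $[t_k,t_k+h]$ have residual tending to zero. These averages are within $Ch$ of $p(t_k)$, so $\operatorname{res}_{\theta_\infty}(p_\infty)\le Ch$. Letting $h\to0$ shows that $\theta_\infty$ is a best response to $p_\infty$. This proves claim 2. $\blacksquare$

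### Proof of Corollary 1

By (1), a message available only to yes-inputs keeps the value $q_m=1-\epsilon$. So every yes-input has a message of limiting value $1-\epsilon$, and it uses only such messages in a limiting equilibrium $(q_\infty,p_\infty)$.

Since $q_\infty$ is a best response, its value on a used message is the mean of $y_x$ over that message's senders. A message used by a no-input thus has value below $1-\epsilon$. No yes-input uses it, so its value is exactly $\epsilon$. The no-input is best-responding, so every message available to it has value $\epsilon$. $\blacksquare$
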